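# Optimal constants for capacity control in margin-based rule learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We sharpen the risk bound behind Margin Minus Variance (MMV) rule learning. For $n$ rules, $m$ examples and confidence $1-\delta$, Rückert and Kramer bound the gap between empirical and true MMV by $\sqrt{18(2\ln n+\ln(1/\delta))/m}$. Up to explicit lower-order terms, we replace 18 by $(207+33\sqrt{33})/64\approx6.196$ and 2 by $11(9-\sqrt{33})/24\approx1.492$. The first constant is optimal, and given the first, so is the second. A companion bound has leading term $\sqrt{8\ln(n/\delta)/m}$. For every ratio of $\ln(1/\delta)$ to $\ln n$, the better of the two bounds is asymptotically within 8% of the true worst case. The proofs replace the usual union bound over pairs of rules by a maximum principle for a fractional moment.

**Keywords** Rule learning · Margins · Capacity control · PAC-Bayesian bounds · Sharp constants

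## 1 Introduction

A rule learner that keeps enlarging its repository must decide when a better fit to the training data is no longer evidence of a better model. For weighted rule sets, Rückert and Kramer (2006, 2008) measure the fit by the mean of the margin minus its variance (MMV), and they base the decision on a uniform bound for the error in estimating this quantity. They regard the constant in their bound as too cautious for model selection and treat it as a tuning parameter. This leaves open how much of the constant is forced by the worst case and how much comes from the proof.

The difficulty is that the variance is quadratic in the weights. It is an average over *pairs* of rules, and a union bound over pairs doubles the complexity term from $\ln n$ to $2\ln n$. The same doubling appears in later bounds for the second moment of a weighted vote.

We show that only part of this price has to be paid. We determine the smallest possible coefficient of the confidence term and the smallest complexity term compatible with it. The latter is about $1.492\ln n$, strictly between the cost of one rule and the cost of a pair. A slightly larger confidence term lowers the overall coefficient of $\ln n$ to 8, against 36 in the original bound.

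Section 2 reviews earlier bounds. Section 3 fixes the setting and states the upper and lower bounds, and Sect. 4 compares them with previous results. We close in Sect. 5 with the remaining gap. All proofs are collected in the Appendix.

## 2 Related work

Our starting point is Theorem 1 of Rückert and Kramer (2008). It states that, with probability at least $1-\delta$, the true MMV $\gamma_w$ and the empirical MMV $\hat\gamma_w$ of all weight vectors with $\|w\|_1\le1$ satisfy

$$\gamma_w\ge\hat\gamma_w-\sqrt{18\,\frac{2\ln n+\ln\frac1\delta}{m}}.\tag{1}$$

Rademacher and Gaussian averages give the same order of growth (Koltchinskii and Panchenko 2002; Maurer 2015). Margin bounds for the classification error of a vote are by now tight up to constant factors (Gao and Zhou 2013; Larsen and Schalburg 2025). These works do not identify the best constants in (1).

The closest results are the second-order PAC-Bayesian bounds. Lacasse et al. (2007) and Germain et al. (2015) estimate the first two moments of the margin through the joint error and the disagreement of two randomly drawn voters. Masegosa et al. (2020) build on the joint error, and Wu et al. (2021) add an offset and a Bennett inequality. These bounds adapt to the variance, but their second-order part charges twice the Kullback–Leibler divergence to the prior. Germain et al. remove the divergence for aligned posteriors. For a uniform prior these correspond to $\|w\|_\infty\le1/n$, a small part of the ball in (1).

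From this literature we take signed pairs of voters, the change of measure and the linearization of the variance by an offset. Adding examples at Poisson times is familiar from interpolation arguments for diluted spin systems (Franz and Leone 2003). Our lower bound realizes a two-level version of Derrida's (1985) generalized random energy model by rules. The new step is to exploit the optimality conditions of a least favorable prior (Lemma 1).

## 3 Capacity control for margin minus variance

We first write rule sets as distributions over signed rules. We then state two risk bounds and examine how far they could be improved.

### 3.1 The setting

An example $\omega=(x,y)$ consists of rule values $x\in[-1,1]^n$ and a label $y\in\{-1,+1\}$. A sample of $m\ge2$ examples is drawn i.i.d. from an unknown distribution $D$. The *margin* of a weight vector $w$ on an example is $y\,w^Tx$. Let $\mu_w$ and $\sigma_w$ be its mean and variance under $D$, and let $\hat\mu_w$ and $\hat\sigma_w$ be its sample mean and unbiased sample variance. The *true* and *empirical MMV* are $\gamma_w:=\mu_w-\sigma_w$ and $\hat\gamma_w:=\hat\mu_w-\hat\sigma_w$.

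To handle negative weights we use the $2n$ *signed rules* $\mathcal K:=\{\pm1,\dots,\pm n\}$. A probability vector $\rho$ on $\mathcal K$ defines weights $w_j(\rho):=\rho_j-\rho_{-j}$. Every vector in $\mathcal B_1^n:=\{w:\|w\|_1\le1\}$ arises in this way. For a prior $\pi$ on $\mathcal K$ and a budget $L\ge0$, both chosen independently of the sample, let

$$\mathcal W_L:=\Big\{w(\rho):\ \mathrm{KL}(\rho\|\pi)=\sum_k\rho_k\ln\frac{\rho_k}{\pi_k}\le L\Big\}.$$

For the uniform prior and $L=\ln 2n$ we have $\mathcal W_L=\mathcal B_1^n$, which is the setting of (1). Smaller budgets describe rule sets whose weights are spread more evenly.

### 3.2 The risk bounds

Our main result involves the constants

$$b_*:=\frac{207+33\sqrt{33}}{64}=6.1964\ldots,\qquad \kappa_*:=\frac{11(9-\sqrt{33})}{24}=1.4920\ldots$$

**Theorem 1** *Let $D$ be arbitrary and $0<\delta<1$. Put $\ell:=\kappa_*L+\ln\frac1\delta$ and $u:=\ell+\ln(\ell+3)+5$. With probability at least $1-\delta$, all $w\in\mathcal W_L$ satisfy*

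$$\gamma_w\ge\hat\gamma_w-\sqrt{\frac{b_*u}{m}}-\frac{5u}{m}.\tag{2}$$

*In particular, this holds for all $w\in\mathcal B_1^n$ with $\ell=\kappa_*\ln2n+\ln\frac1\delta$.*

When the size of the repository matters more than the confidence, the next bound is preferable. It charges the divergence only once.

**Theorem 2** *Let $D$ be arbitrary and $0<\delta<1$. Put $u:=L+\ln\frac{25}\delta$. With probability at least $1-\delta$, all $w\in\mathcal W_L$ satisfy*

$$\gamma_w\ge\hat\gamma_w-\sqrt{\frac{8u}{m}}-\frac{4u}{m}.\tag{3}$$

*In particular, this holds for all $w\in\mathcal B_1^n$ with $u=\ln(50n/\delta)$.*

Both theorems are proved in the Appendix by the same method. The standard argument bounds the expectation of a sum $Z$ of exponentials over pairs of rules, at a cost of $2L$. Bounding the expectation of $Z^{\kappa/2}$ costs only $\kappa L$, but it inflates the variance term. That inflation is harmful when the two rules of a typical pair are positively correlated. We show that, under the prior that maximizes the fractional moment, their average covariance is at most zero.

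### 3.3 Optimality of the constants

Let $\varepsilon(n,m,\delta)$ be the smallest number such that, for every $D$, the probability of $\sup_{w\in\mathcal B_1^n}(\hat\gamma_w-\gamma_w)>\varepsilon(n,m,\delta)$ is at most $\delta$. For $\theta\ge0$ define

$$\Gamma(\theta):=\liminf_{n\to\infty}\ \liminf_{m\to\infty}\ \frac{m\,\varepsilon(n,m,\frac12n^{-\theta})^2}{\ln n}.$$

Thus $\theta$ is the limiting ratio of $\ln(1/\delta)$ to $\ln n$. Any valid bound with leading term $\sqrt{b(\kappa\ln n+\ln(1/\delta))/m}$ implies $\Gamma(\theta)\le b(\kappa+\theta)$. Theorems 1 and 2 give

$$\Gamma(\theta)\le\Gamma^+(\theta):=\min\{b_*(\kappa_*+\theta),\ 8(1+\theta)\},$$

and they give the same bound with upper limits in the definition of $\Gamma$.

**Theorem 3**

(a) *As $\theta\to\infty$, $\ \Gamma(\theta)=b_*(\kappa_*+\theta)-O(1/\theta)$.*

(b) *$\Gamma(0)\ge6.96$, and $\sqrt{\Gamma^+(\theta)}\le1.08\sqrt{\Gamma(\theta)}$ for all $\theta\ge0$.*

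By (a), no bound with $b<b_*$ is valid, whatever $\kappa$ is, and $b=b_*$ requires $\kappa\ge\kappa_*$. The lower bounds use only $\pm1$-valued rules and nonnegative weights.

## 4 Comparison to earlier bounds

Let $\varepsilon_0$ be the risk term in (1). Since $\hat\gamma_w\le1$, that bound can certify a positive MMV only if $\varepsilon_0<1$. Throughout this range, Theorem 2 is stronger for all $n\ge17$ and all $\delta$. Indeed, $\ln(50n/\delta)\le1.2\,(2\ln n+\ln\frac1\delta)$ for such $n$, so the risk term in (3) is at most $(\frac23\sqrt{1.2}+\frac4{15}\varepsilon_0)\,\varepsilon_0<\varepsilon_0$. Table 1 lists some values.

**Table 1** Leading coefficients under the square root, and complete risk terms for $n=1000$ and $\delta=0.05$

| | $\ln n$ | $\ln(1/\delta)$ | $m=10^3$ | $m=10^4$ | $m=10^5$ |
|---|---|---|---|---|---|
| Bound (1) | 36 | 18 | 0.550 | 0.174 | 0.055 |
| Theorem 1 | 9.25 | 6.20 | 0.482 | 0.128 | 0.038 |
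| Theorem 2 | 8 | 8 | 0.388 | 0.111 | 0.034 |

The coefficient 8 also cannot be obtained by combining the first- and second-order PAC-Bayesian kl-inequalities. To leading order in $\ln n$, these bound the divergence between empirical and true frequencies by $(\ln n)/m$ for the error of one random rule, and by $(2\ln n)/m$ for the errors of two.

Suppose that two random rules make 0, 1 or 2 errors with probabilities $(\frac{11}{16},\frac18,\frac3{16})$. Let the empirical frequencies differ from these by $\sqrt{(\ln n)/m}\cdot(0.47,\,0.28,\,-0.75)$. As $(\ln n)/m\to0$, the two divergences are about $0.99(\ln n)/m$ and $1.97(\ln n)/m$, so both inequalities hold. Yet the MMV gap is asymptotically $\sqrt{9(\ln n)/m}$.

## 5 Discussion and conclusion

We have replaced the constants $(18,2)$ in the MMV risk bound by a pair $(b_*,\kappa_*)$ in which neither entry can be decreased. The first is twice the largest asymptotic variance of the empirical MMV of a single $\pm1$-valued rule. The second is forced by repositories that contain many slightly perturbed copies of such a rule.

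Our optimality statements concern the leading term, and we have not optimized the lower-order terms. We have also not determined the whole function $\Gamma$. In particular, for fixed confidence we know only that $6.96\le\Gamma(0)\le8$. Closing this gap is a natural next step.

## Appendix: Proofs

For a function of one example, $\mathbf E$ and $\hat{\mathbf E}$ denote its true and its sample average. Define the losses $q_{\pm j}(\omega):=(1\mp y\,x_j)/2\in[0,1]$, and put $q_\rho:=\sum_k\rho_kq_k$, $p_\rho:=\mathbf Eq_\rho$ and $\hat p_\rho:=\hat{\mathbf E}q_\rho$. Let

$$\phi_a(q,q'):=qq'+(a-1)\frac{q+q'}2,\qquad f_{\rho,a}:=\phi_a(q_\rho,q_\rho)=\sum_{k,l}\rho_k\rho_l\,\phi_a(q_k,q_l),$$

and $a(p):=\frac32-2p\in[-\frac12,\frac32]$. The margin of $w=w(\rho)$ is $1-2q_\rho$, so $\gamma_w=1-2p_\rho-4\mathbf Eq_\rho^2+4p_\rho^2$. Subtracting this from its empirical counterpart gives

$$\hat\gamma_w-\gamma_w=4(\mathbf E-\hat{\mathbf E})f_{\rho,a(p_\rho)}+4(p_\rho-\hat p_\rho)^2-\frac{\hat\sigma_w}{m}.\tag{4}$$

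We always have $\hat\gamma_w\le1$ and $\gamma_w\ge\mu_w-1+\mu_w^2\ge-\frac54$. If $u>m/4$, the risk terms in (2) and (3) exceed $\frac94$. Hence we may assume $u\le m/4$ in both theorems.

The upper bounds rest on two lemmas. For a probability distribution $W$ on $\mathcal K\times\mathcal K$, let $\langle\cdot\rangle_W$ and $\mathrm{Cov}_W$ denote mean and covariance over $(k,l)\sim W$.

**Lemma 1** *Let $\frac12\le s\le1$ and $C\ge0$. Let $H$ and $M(\omega)$ be symmetric matrices indexed by $\mathcal K$, with the entries of $M(\omega)$ between two positive constants. Suppose that every symmetric $W$ satisfies*

$$\mathbf E_\omega\langle M(\omega)\rangle_W^s-1-\langle H\rangle_W\le C\,\mathbf E_\omega\mathrm{Cov}_W\big(q_k(\omega),q_l(\omega)\big).\tag{5}$$

*Let $\omega_1,\omega_2,\dots$ be i.i.d. from $D$, and let $N$ be an independent Poisson variable with mean $t$. Then, for every prior $\pi$, the sum*

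$$Z:=\sum_{k,l}\pi_k\pi_l\,e^{-tH_{kl}/s}\prod_{i\le N}M_{kl}(\omega_i)$$

*satisfies $\mathbf EZ^s\le1$.*

*Proof* Let $U(t,\pi):=\mathbf EZ^s$, and let $W$ be the random symmetric distribution proportional to the summands of $Z$. Since $Z$ grows at most exponentially in $N$, the function $U$ is continuous and the derivatives below may be taken termwise. One more example $\omega$ multiplies $Z$ by $\langle M(\omega)\rangle_W$. Differentiating the Poisson series and using (5) therefore gives

$$\partial_tU=\mathbf E\Big[Z^s\big(\mathbf E_\omega\langle M(\omega)\rangle_W^s-1-\langle H\rangle_W\big)\Big]\le C\,\mathbf E_\omega\mathbf E\Big[Z^s\,\mathrm{Cov}_W\big(q_k(\omega),q_l(\omega)\big)\Big].\tag{6}$$

Suppose that $\pi$ maximizes $U(t,\cdot)$ over all priors, and let $h\in\mathbb R^{\mathcal K}$ satisfy $\sum_k\pi_kh_k=0$. For small $|\tau|$, the vector with entries $\pi_k(1+\tau h_k)$ is again a prior. Passing to it multiplies $Z$ by $1+2\tau\langle h_k\rangle_W+\tau^2\langle h_kh_l\rangle_W$. The second derivative of $U$ at $\tau=0$ is at most zero, that is,

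$$2s\,\mathbf E\Big[Z^s\big(\mathrm{Cov}_W(h_k,h_l)+(2s-1)\langle h_k\rangle_W^2\big)\Big]\le0.$$

As $s\ge\frac12$, we get $\mathbf E[Z^s\mathrm{Cov}_W(h_k,h_l)]\le0$. Covariances are unchanged by adding constants, so this holds for all $h\in\mathbb R^{\mathcal K}$. Taking $h=q(\omega)$ in (6) shows that $\partial_tU\le0$ at every maximizing prior.

Now fix $t_1,\epsilon>0$ and maximize $U(t,\pi)-\epsilon t$ over $t\in[0,t_1]$ and all priors. At a maximizer with $t>0$ we would have $\partial_tU\ge\epsilon$, which is impossible. So the maximum is $U(0,\pi)=1$. Letting $\epsilon\to0$ completes the proof. □

To verify (5) we reduce it to an inequality for two bits. Fix $\kappa\in[1,2]$ and $R\ge0$. An affine function $\psi$ is an *envelope for $a$* if there are $c\in\mathbb R$ and $C\ge0$ such that $c-\phi_a\le R$ on $\{0,1\}^2$ and every exchangeable pair $(I,I')$ of $\{0,1\}$-valued variables satisfies

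$$Q:=\big(c-\mathbf E\phi_a(I,I')\big)^2+\frac2\kappa\mathrm{Var}\,\phi_a(I,I')\le\psi(\mathbf EI)+C\,\mathrm{Cov}(I,I').\tag{7}$$

**Lemma 2** *Let $0=p_0<\dots<p_J=1$, let $\psi_j$ be an envelope for $a(p_j)$, and let $v\ge0.18$. Suppose that*

$$\alpha\psi_j(p)+(1-\alpha)\psi_{j+1}(p)\le v\quad\text{whenever }p=\alpha p_j+(1-\alpha)p_{j+1},\ \alpha\in[0,1].\tag{8}$$

*Let $0<u\le m/4$. Outside an event of probability at most $(e^{3/2}(J+1)+2)\,e^{\kappa L-u}$, all $w\in\mathcal W_L$ satisfy*

$$\hat\gamma_w-\gamma_w\le\sqrt{\frac{32vu}m}+\frac{\sqrt{8vu}+(4R+2)u}m.$$

*Proof* Put $s:=\kappa/2$, $t:=m+\lfloor\sqrt m\rfloor$ and

$$\lambda_0:=\sqrt{\frac{2u}{tv}}\le\frac53,\qquad\lambda:=\frac{\lambda_0}{1+R\lambda_0},\qquad\Lambda:=\frac{\lambda^2}2e^{\lambda R}.$$

From $e^{\lambda R}\le1/(1-\lambda R)$ we get $\Lambda/\lambda\le\lambda_0/2$. In the first two steps we fix one grid point, with its data $a,c,C,\psi$.

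*Step 1: the fractional moment.* Let $\varphi(x):=e^x-1-x$ and $x_+:=\max(x,0)$. We claim that $\varphi(x)\le\frac12x^2e^{sx_+}$ for $x\le5$. This is clear for $x\le0$. On $[0,5]$, the function

$$2\varphi(x)e^{-x/2}/x^2=2\int_0^1(1-\tau)e^{(\tau-1/2)x}\,d\tau$$

is convex, equals 1 at $x=0$ and is below $0.94$ at $x=5$. The claim follows because $s\ge\frac12$.

For an exchangeable pair of bits, let $X:=c-\phi_a(I,I')$ and $\bar X:=\mathbf EX$. The values of $\phi_a$ are $0$, $\frac{a-1}2$ and $a$, and they differ by at most $\frac32$. Hence $x:=\lambda(X-\bar X)/s\le5$. Moreover, $\lambda\bar X+sx_+=\lambda\max(X,\bar X)\le\lambda R$. It follows that

$$\big(\mathbf Ee^{\lambda X/s}\big)^s=e^{\lambda\bar X}\big(1+\mathbf E\varphi(x)\big)^s\le e^{\lambda\bar X}+s\,\mathbf E\big[e^{\lambda\bar X}\varphi(x)\big]\le1+\lambda\bar X+\Lambda Q.\tag{9}$$

Define $M_{kl}(\omega):=\mathbf Ee^{\lambda X/s}$, where $I$ and $I'$ are independent bits with means $q_k(\omega)$ and $q_l(\omega)$. Define also

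$$H_{kl}:=\mathbf E\Big[\lambda\big(c-\phi_a(q_k,q_l)\big)+\Lambda\,\psi\Big(\frac{q_k+q_l}2\Big)\Big].$$

Drawing $(k,l)$ from a symmetric $W$ and then drawing the two bits yields an exchangeable pair with covariance $\mathrm{Cov}_W(q_k(\omega),q_l(\omega))$. So (7) and (9) imply (5) with the constant $\Lambda C$, and Lemma 1 gives $\mathbf EZ^s\le1$.

*Step 2: fixed sample size.* Let $\mathrm{KL}(\rho\|\pi)\le L$ and write $f=f_{\rho,a}$. Jensen's inequality gives $s\ln M_{kl}\ge\lambda(c-\phi_a(q_k,q_l))$. Applying it again, after changing the measure from $\pi\otimes\pi$ to $\rho\otimes\rho$, we obtain

$$s\ln Z\ge\lambda\sum_{i\le N}\big(\mathbf Ef-f(\omega_i)\big)+\lambda(N-t)(c-\mathbf Ef)-t\Lambda\psi(p_\rho)-\kappa L.\tag{10}$$

Depending on the sign of $c-\mathbf Ef$, the second term is nonnegative on $\{N\ge t\}$ or on $\{m\le N\le t\}$. The first event has probability at least $\frac12$, because a Poisson variable with integer mean $t$ has median $t$ (Choi 1994). The second contains more than $\sqrt m$ values of $N$. By $m!\le e\sqrt m\,(m/e)^m$, each has probability at least

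$$\mathbf{Pr}[N=m]\ge\frac{e^{m-t}(t/m)^m}{e\sqrt m}\ge\frac{e^{-(t-m)^2/(2m)}}{e\sqrt m}\ge\frac{e^{-3/2}}{\sqrt m}.$$

So both events have probability at least $e^{-3/2}$.

Condition on the sample $\omega_1,\dots,\omega_m$, restrict to the appropriate event, and remove the centered terms with $i>m$ from (10) by Jensen's inequality. For every admissible $\rho$ this yields

$$\mathbf E[Z^s\mid\omega_1,\dots,\omega_m]\ge\exp\Big(\lambda m(\mathbf E-\hat{\mathbf E})f_{\rho,a}-t\Lambda\psi(p_\rho)-\kappa L-\tfrac32\Big).$$

The left side does not depend on $\rho$ and has mean at most 1. By Markov's inequality, outside an event of probability $e^{3/2+\kappa L-u}$, all admissible $\rho$ satisfy

$$\lambda m(\mathbf E-\hat{\mathbf E})f_{\rho,a}\le u+t\Lambda\psi(p_\rho).\tag{11}$$

*Step 3: interpolation.* Take a union bound over the $J+1$ grid points. The function $f_{\rho,a}$ is affine in $a$, and $a(p)$ is affine in $p$. Averaging (11) over the two grid points around $p_\rho$ and using (8), we find

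$$m(\mathbf E-\hat{\mathbf E})f_{\rho,a(p_\rho)}\le\frac{u+t\Lambda v}\lambda\le\sqrt{2tvu}+Ru\le\Big(\sqrt m+\tfrac12\Big)\sqrt{2vu}+Ru.$$

It remains to bound the second term of (4). With $\lambda_1:=\sqrt{8u/m}$, Hoeffding's (1963) lemma gives $\mathbf E\sum_k\pi_k\exp(\pm\lambda_1m(\mathbf E-\hat{\mathbf E})q_k)\le e^{u}$. By Markov's inequality and a change of measure, $\lambda_1m|p_\rho-\hat p_\rho|\le2u$ for all admissible $\rho$, outside an event of probability $2e^{L-u}$. Thus $4(p_\rho-\hat p_\rho)^2\le2u/m$. Inserting both estimates into (4) proves the lemma. □

To construct envelopes, put $z:=\mathbf EI$ and $r:=\mathbf{Pr}[I=1,I'=0]$, so that $0\le r\le\min(z,1-z)$. Then

$$\mathbf E\phi_a=az-r,\qquad\mathbf E\phi_a^2=a^2(z-r)+\tfrac12(a-1)^2r,\qquad\mathrm{Cov}(I,I')=z(1-z)-r.$$

With $\beta:=2/\kappa-1$ and $T_a:=(a+1)^2/\kappa-a^2-2a$, expanding $Q$ gives

$$Q-\beta a^2\,\mathrm{Cov}(I,I')=c^2+(a^2-2ac)z+(2c+T_a)r-2\beta a(1-z)r-\beta r^2.\tag{12}$$

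*Proof of Theorem 1* Let $\kappa=\kappa_*$, so that $\beta>\frac13$, and let $R=\frac{17}{32}$. For every $p\in[0,1]$ we construct an envelope $\psi$ for $a=a(p)$ that satisfies $\psi(p)\le b_*/32$ and has slope in $[-\frac14,\frac94]$.

If $a<0$, take $c=(a-1)/4$ and $C=0$. Then $|c-\phi_a|\le\frac38$, so $Q\le\frac2{\kappa_*}\cdot\frac9{64}<b_*/32$. The constant function $b_*/32$ is therefore an envelope.

Now let $a\ge0$. Put $V(a):=a^2p(1-p)=(3a^2+4a^3-4a^4)/16$. This function is maximal at $a_*:=(3+\sqrt{33})/8\approx1.093$, the positive root of $8a^2=6a+3$. Direct calculation gives

$$b_*=32V(a_*),\qquad\kappa_*=\frac{(a_*+1)^2}{2a_*^2+a_*/2},\tag{13}$$

$$V(a_*)-V(a)=\tfrac14(a-a_*)^2\big(a^2+(2a_*-1)a+a_*(a_*-\tfrac12)\big)\ge\tfrac14(a-a_*)^2\big(a^2+a+\tfrac12\big).\tag{14}$$

By (13), the quadratic $\Delta:=T_a+2ap=(a+1)^2/\kappa_*-2a^2-a/2$ vanishes at $a_*$. Hence

$$\Delta=(a_*-a)\Big(\big(2-\tfrac1{\kappa_*}\big)a+\tfrac1{\kappa_*a_*}\Big),\qquad\Delta_+\le\tfrac23(a_*-a)_+(2a+1).$$

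Set $\nu:=\beta(2a+1)$, so that $1+\nu\ge\frac23(a+2)$. Choose $d:=\Delta_+/(2+2\nu)$ and $c:=ap-d$. Since $1-z\ge r$, the last three terms of (12) sum to at most

$$(\Delta-2d)r-\nu r^2\le2\nu dr-\nu r^2\le\nu d^2.$$

Thus (7) holds with $C=\beta a^2$ and $\psi(z):=c^2+(a^2-2ac)z+\nu d^2$. At $z=p$ we get

$$\psi(p)=V(a)+\frac{\Delta_+^2}{4(1+\nu)}\le V(a)+\frac{(a-a_*)^2(2a+1)^2}{6(a+2)}\le V(a_*).$$

The last step uses (14) and $3(a+2)(a^2+a+\frac12)-2(2a+1)^2=3a^3+a^2-\frac a2+1>0$.

The condition on $R$ holds because $c\le ap\le\frac9{32}$ and $ap+\frac{1-a}2=\frac12+\frac a4-\frac{a^2}2\le\frac{17}{32}$. The slope of $\psi$ is $a^2(a-\frac12)+2ad$. It lies in $[-\frac14,\frac94]$ because $0\le d\le(a_*-a)_+$. This completes the construction.

Take the grid $p_j=j/J$, and let $\psi_j'$ be the slope of $\psi_j$. The left side of (8) is at most

$$\frac{b_*}{32}+\frac{\alpha(1-\alpha)}J\,(\psi_j'-\psi_{j+1}')\le\frac{b_*}{32}+\frac5{8J}\le v:=\frac{b_*}{32}\Big(1+\frac4J\Big).$$

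Choose $J:=\lceil4\ell\rceil+8$ and apply Lemma 2 with $u':=\ell+\ln(18(\ell+3))$ in place of $u$. Since $e^{3/2}(J+1)+2\le18(\ell+3)$, the failure probability is at most $\delta$. As $u'\le2\ell+4\le J/2$, we have $32vu'\le b_*(u'+2)\le b_*u$. Finally, $u\ge6$ gives $\sqrt{8vu'}\le\frac12\sqrt{b_*u}\le0.51u$, and $0.51+4R+2<5$. □

*Proof of Theorem 2* Let $\kappa=1$, so that $\beta=T_a=1$, and let $R=0.3$. Suppose that $a\ge\frac12$ and that $\xi$ satisfies

$$(1+2c+\xi)^2\le4(2a+1)\xi.\tag{15}$$

We claim that (7) holds with $\psi(z)=c^2+(a^2-2ac+\xi)z$. By (12), it suffices to show

$$(1+2c)r-2a(1-z)r-r^2-\xi z\le0\qquad\text{for }r\le z\le1-r.$$

The left side is affine in $z$, so we check the endpoints. At $z=1-r$ it is a concave quadratic in $r$, whose discriminant is nonpositive by (15). At $z=r$ it equals $r\,[1+2c-2a-\xi+(2a-1)r]$. The bracket is nondecreasing in $r$, and it is nonpositive at $r=\frac12$, where the two endpoints coincide. This proves the claim.

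For $a=c=-\frac12$, the right side of (12) equals $\frac14(1-z)+(1-z)r-r^2$, which is at most $\frac12(1-z)$. We therefore have the following five envelopes. The first four satisfy (15), and all five satisfy $c-\phi_a\le0.3$.

| $p_j$ | $a$ | $c$ | $\xi$ | $\psi_j(z)$ |
|---|---|---|---|---|
| 0 | 3/2 | 0.3 | 0.21 | $0.09+1.56z$ |
| 1/4 | 1 | 0.2 | 0.22 | $0.04+0.82z$ |
| 3/8 | 3/4 | 0.1 | 0.1975 | $0.01+0.61z$ |
| 1/2 | 1/2 | 0 | 0.18 | $0.43z$ |
| 1 | −1/2 | −0.5 | – | $0.5-0.5z$ |

On the four intervals, the left side of (8) equals

$$0.09+1.36p-2.96p^2,\quad0.1+p-1.68p^2,\quad0.04+1.07p-1.44p^2,\quad-0.5+2.36p-1.86p^2.$$

The maxima of these quadratics over $\mathbb R$ are below $0.247$, $0.249$, $0.239$ and $0.249$. So Lemma 2 applies with $J=4$ and $v=\frac14$. The failure probability is at most $\delta$, because $5e^{3/2}+2<25$. Since $u\ge\ln25$, we have $\sqrt{2u}\le0.8u$, and $0.8+4R+2=4$. □

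*Proof of Theorem 3* Let $0<p<z<1$ and $a=a(p)$, and define

$$A:=32p(z-p)(z+a-1)^2,\qquad B:=32p(1-z)(2z+a-1)^2.$$

We first show that, for $0<\eta<1$,

$$\sqrt{\Gamma(\theta)}\ge\sqrt{A(\theta+\eta)}+\sqrt{B(1-\eta)}.\tag{16}$$

By continuity, (16) then holds for $z=1$ and for $\eta\in\{0,1\}$ as well.

Form $\lceil n^\eta\rceil$ groups of $\lfloor n/\lceil n^\eta\rceil\rfloor$ rules each, and make any remaining rules constant. The label is always $+1$. To draw an example, draw independent bits $Y_g$ with mean $p/z$ and $Y_{gi}$ with mean $z$. Rule $i$ of group $g$ outputs $1-2Y_gY_{gi}$.

Fix an integer $K$ and consider the distributions $\rho$ that are uniform on $K$ rules of one group $g$. There are at most $n^K$ of them, and each has $p_\rho=p$. If $\zeta_\rho$ is the average of $Y_{gi}-z$ over the $K$ rules, then

$$f_{\rho,a}=z(z+a-1)Y_g+(2z+a-1)Y_g\zeta_\rho+Y_g\zeta_\rho^2.$$

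The variables $Y_g$ and $Y_g(Y_{gi}-z)$ are pairwise uncorrelated, and $\mathbf E\zeta_\rho^4\le K^{-2}$. Let $m\to\infty$ with $n$ fixed. By (4) and the multivariate central limit theorem, the variables $\sqrt m\,(\hat\gamma_{w(\rho)}-\gamma_{w(\rho)})$ converge jointly in distribution to

$$\sqrt{A/2}\;G_g+\sqrt{B/2}\;\frac1K\sum_iG_{gi}+4G'_\rho,\tag{17}$$

where the sum runs over the $K$ rules. The $G_g$ and $G_{gi}$ are independent standard normal variables, and each $G'_\rho$ is a centered normal variable with variance at most $K^{-2}$.

Fix $0<\epsilon<1$ and let $n\to\infty$. Standard normal tail estimates give the following.

- With probability at least $(1-o(1))n^{-\theta}$, some group has $G_g\ge(1-\epsilon)\sqrt{2(\theta+\eta)\ln n}$.
- Conditionally on this, with probability $1-o(1)$ the first such group contains $K$ rules with $G_{gi}\ge(1-\epsilon)\sqrt{2(1-\eta)\ln n}$.
- Except with probability $n^{-\theta-1}$, all $\rho$ satisfy $G'_\rho>-\sqrt{2(K+\theta+1)\ln n}/K$.

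For large $n$, all three events occur together with probability greater than $\frac12n^{-\theta}$. By (17) and the portmanteau theorem, $\sqrt{\Gamma(\theta)}$ is at least $1-\epsilon$ times the right side of (16), minus $4\sqrt{2(K+\theta+1)}/K$. Letting $\epsilon\to0$ and $K\to\infty$ proves (16).

For (a), choose $p$ with $a(p)=a_*$ and let $z\to1$. Using $2(1-p)=a_*+\frac12$, we find

$$A=b_*-32p\big(2a_*^2+\tfrac{a_*}2\big)(1-z)+O((1-z)^2),\qquad B=32p(a_*+1)^2(1-z)+O((1-z)^2).$$

By (13), $A=b_*-B/\kappa_*+O(B^2)$. For large $\theta$ we may choose $z$ near 1 so that $B=b_*\kappa_*^2/\theta$. With $\eta=0$, inequality (16) gives

$$\Gamma(\theta)\ge A\theta+2\sqrt{AB\theta}=b_*\theta-b_*\kappa_*+2b_*\kappa_*-O(1/\theta).$$

Theorem 1 supplies the matching upper bound.

For (b), take $p=\frac7{30}$ and $z=\frac56$, so that $A=3.3649\ldots$ and $B=3.5964\ldots$. Note that $1.08^2=1.1664$. We distinguish three ranges of $\theta$.

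- For $\theta\le A/B$, the choice $\eta=(A-\theta B)/(A+B)$ gives $\Gamma(\theta)\ge(A+B)(1+\theta)\ge6.96(1+\theta)$, and $8<1.1664\cdot6.96$.
- For $A/B\le\theta\le2$, the choice $\eta=0$ gives the concave lower bound $(\sqrt{A\theta}+\sqrt B)^2$. At the two endpoints it exceeds $13.4$ and $20.1$, while the affine function $b_*(\kappa_*+\theta)$ is below $15.1$ and $21.7$. The ratio is therefore below $1.1664$ throughout.
- For $\theta\ge2$, take instead $a(p)=a_*$ and $z=\eta=1$. Then $\Gamma(\theta)\ge b_*(1+\theta)$, and $(\kappa_*+\theta)/(1+\theta)<1.165$. □

## References

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proceedings of the American Mathematical Society*, *121*, 245–251.

Derrida, B. (1985). A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, *46*, 401–407.

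Franz, S., & Leone, M. (2003). Replica bounds for optimization problems and diluted spin systems. *Journal of Statistical Physics*, *111*, 535–564.

Gao, W., & Zhou, Z.-H. (2013). On the doubt about margin explanation of boosting. *Artificial Intelligence*, *203*, 1–18.

Germain, P., Lacasse, A., Laviolette, F., Marchand, M., & Roy, J.-F. (2015). Risk bounds for the majority vote: From a PAC-Bayesian analysis to a learning algorithm. *Journal of Machine Learning Research*, *16*, 787–860.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Koltchinskii, V., & Panchenko, D. (2002). Empirical margin distributions and bounding the generalization error of combined classifiers. *Annals of Statistics*, *30*, 1–50.

Lacasse, A., Laviolette, F., Marchand, M., Germain, P., & Usunier, N. (2007). PAC-Bayes bounds for the risk of the majority vote and the variance of the Gibbs classifier. In *Advances in neural information processing systems 19*.

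Larsen, K. G., & Schalburg, N. (2025). Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407.

Masegosa, A. R., Lorenzen, S. S., Igel, C., & Seldin, Y. (2020). Second order PAC-Bayesian bounds for the weighted majority vote. In *Advances in neural information processing systems 33*.

Maurer, A. (2015). Uniform estimation beyond the mean. arXiv:1503.02163.

Rückert, U., & Kramer, S. (2006). A statistical approach to rule learning. In *Proceedings of the 23rd international conference on machine learning* (pp. 785–792).

Rückert, U., & Kramer, S. (2008). Margin-based first-order rule learning. *Machine Learning*, *70*, 189–206.

Wu, Y.-S., Masegosa, A. R., Lorenzen, S. S., Igel, C., & Seldin, Y. (2021). Chebyshev-Cantelli PAC-Bayes-Bennett inequality for the weighted majority vote. In *Advances in neural information processing systems 34*.
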